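# Synthesis of Prefix-Closed Delay Coobservable Languages Is Decidable Exactly When the Delayed Supervisors Have Nested Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllability and delay coobservability characterize the prefix-closed languages that conjunctive decentralized supervisors can achieve independently of communication delays. Both can be verified efficiently for a fixed number of supervisors. This paper studies the problem that arises when the verification fails: find a language with both properties between a required language and a legal language, each regular and prefix-closed. Without delays, this problem is decidable. We prove that a delay of one event makes it undecidable, already for two supervisors and five events, and that some solvable instance has no computable solution. We then classify the observation architectures, allowing the plant arbitrary unobservable and controllable events. The problem is decidable if and only if the observable event sets of the *delayed* supervisors are totally ordered by inclusion. For such an architecture of depth $d\ge1$, it is $d$-EXPTIME-complete if every delayed supervisor observes at least two events, and $(d-1)$-EXPSPACE-complete otherwise. In the decidable cases, finite-state supervisors, the infimal controllable and delay coobservable superlanguage, and the set of tolerable delay bounds of the delayed supervisors are all computable.

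## I. Introduction

Supervisory control of discrete-event systems (DESs) under partial observation usually proceeds in two steps. One first tests whether the specification can be achieved exactly, using observability [1] or coobservability [2]. If it cannot, one looks for an achievable language between a required behavior $A$ and a legal behavior $E$. For prefix-closed languages, this *range problem* has a classical solution: compute the infimal controllable and coobservable superlanguage of $A$ and compare it with $E$ [2]. Supervisors of exponential size suffice. The size of the infimal language for one supervisor is studied in [3].

When the supervisors are connected to the plant through a network, the closed-loop behavior may depend on the delays [4]. Shu and Lin [5] proposed to require that it does not. They studied this deterministic control for one supervisor, including infimal superlanguages and maximal sublanguages. Xu, Shu, and Lin [6] showed that delay coobservability is the corresponding condition for several supervisors, and gave a test for it [7]. Hou, Li, Ji, Wang, and Weng [8] found a test that is polynomial in the plant size and the delay bounds for a fixed number of supervisors.

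Thus the first step of decentralized networked design is well understood. To our knowledge, the second has remained open, including the question whether the infimal superlanguage is regular. The survey [9] stresses the need for synthesis when the test fails, in its discussion of an earlier notion of delay coobservability [10].

In this paper, we settle the second step for regular prefix-closed languages in the framework of [6]–[8].

1. With two supervisors, five events, and unit delays, it is undecidable whether a specification has *any* controllable and delay coobservable sublanguage other than $\{\varepsilon\}$. For one specification, such sublanguages exist but none is recursive. Hence neither the infimal superlanguage nor a maximal sublanguage can be computed in general (Theorem 1).
2. If the delayed supervisors have nested observable event sets, synthesis is effective and finite memory suffices. The undelayed supervisors may observe arbitrary sets (Theorem 2).
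3. This condition is also necessary for decidability over a fixed observation architecture, when the unobservable and controllable events are part of the input. We determine the exact complexity for every architecture with a delayed supervisor. Every level of the hierarchy EXPTIME, 2-EXPTIME, … occurs (Theorem 3).
4. If delays are confined to supervisors with nested observations, the whole set of tolerable delay bounds is computable (Theorem 4).

Earlier undecidability results in decentralized supervisory control use nonblockingness, liveness, or joint observation [11]–[13], or the nonmonotone XOR fusion rule [14]. Here the languages are prefix-closed, the fusion rule is conjunction, and the supervisors do not communicate. Our criterion resembles the information hierarchies of distributed reactive synthesis [15]–[17], and our upper bound adapts their tree-automaton method. It differs in that incomparable observations destroy decidability only when both supervisors concerned are delayed.

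Section II formulates the problem. Section III proves undecidability, and Section IV gives the synthesis procedure. Section V proves the matching lower bounds. Section VI applies the results to the choice of delay bounds, and Section VII concludes.

## II. Preliminaries

### A. Notation

The plant is a deterministic finite automaton $G$ over an event set $\Sigma$. It generates the prefix-closed language $L=\mathcal L(G)$. The prefix closure of a language $W$ is $\overline W$. For a string $s$, let $s_{-m}$ be its prefix of length $\max\{0,|s|-m\}$, and let $|s|_c$ be the number of occurrences of $c$ in $s$. The natural projection onto $\Lambda^*$ is $P_\Lambda$.

The supervisors are indexed by $I=\{1,\dots,n\}$. Supervisor $i$ observes $\Sigma_{o,i}$, controls $\Sigma_{c,i}$, and has a delay bound $N_i\in\mathbb N$. In the setting of [6], $N_i$ is the sum of its observation and control delay bounds. Write $P_i=P_{\Sigma_{o,i}}$, $\Sigma_o=\bigcup_i\Sigma_{o,i}$, and $I^c(\sigma)=\{i:\sigma\in\Sigma_{c,i}\}$. After $s$, the decision of supervisor $i$ may be based on any member of
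$$\Theta_i(s)=\{P_i(s_{-m}):0\le m\le N_i\}.$$
Sections IV and VI also allow $N_i=\infty$. Everything in the present section holds for that value.

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The classes $k$-EXPTIME and $k$-EXPSPACE are defined by bounds $\exp_k(\mathrm{poly})$, so 0-EXPSPACE is PSPACE. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets.

### B. Decentralized networked range control

**Definition 1.** A nonempty prefix-closed language $K\subseteq L$ is *achievable* if, for all $s\in K$ and $\sigma\in\Sigma$ with $s\sigma\in L\setminus K$,
$$(\exists i\in I^c(\sigma))(\forall u)\quad u\sigma\in K\Rightarrow\Theta_i(u)\cap\Theta_i(s)=\emptyset. \tag{1}$$

For uncontrollable $\sigma$, this is controllability. For controllable $\sigma$, it is delay coobservability [8, Definition 1].

**Range problem.** Given $G$, the sets $\Sigma_{c,i}$, and deterministic automata for nonempty prefix-closed languages $A\subseteq E\subseteq L$, decide whether some achievable $K$ satisfies $A\subseteq K\subseteq E$.

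**Definition 2.** An *architecture* is a family $(\Sigma_{o,i},N_i)_{i\in I}$. An instance over it may use any $\Sigma\supseteq\Sigma_o$ and any controllable sets. Supervisor $i$ is *delayed* if $N_i\ge1$ and $\Sigma_{o,i}\ne\emptyset$, and *undelayed* otherwise. The architecture is *nested* if the observable sets of its delayed supervisors are totally ordered by inclusion.

For a nested architecture with a delayed supervisor, list the distinct sets among $\Sigma_o$ and the observable sets of the delayed supervisors as
$$\Sigma_o=\Lambda_1\supsetneq\Lambda_2\supsetneq\dots\supsetneq\Lambda_d .$$
The number $d$ is the *depth*.

A *policy* is a family $S=(S_i)_{i\in I}$ of maps $S_i:\Sigma_{o,i}^*\to2^\Sigma$ with $S_i(t)\supseteq\Sigma\setminus\Sigma_{c,i}$. Its delay-free closed-loop language $L(S)$ contains $\varepsilon$. It contains $s\sigma$ iff $s\in L(S)$, $s\sigma\in L$, and $\sigma\in S_i(P_i(s))$ for all $i$. The policy is *deterministic* if, whenever $s\in L(S)$ and $s\sigma\in L$,
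$$\big[(\forall i)(\exists t\in\Theta_i(s))\,\sigma\in S_i(t)\big]\Rightarrow\big[(\forall i)(\forall t\in\Theta_i(s))\,\sigma\in S_i(t)\big]. \tag{2}$$
Condition (2) says that the conjunction of the local decisions on $\sigma$ does not depend on the delays. The closed-loop language is then $L(S)$ under all admissible delays, constant or varying. The next lemma is the prefix-closed form of the characterization in [6].

**Lemma 1.** *$K$ is achievable iff $K=L(S)$ for a deterministic policy $S$.*

*Proof.* ($\Rightarrow$) Put
$$S_i(t)=(\Sigma\setminus\Sigma_{c,i})\cup\{\sigma:(\exists u)\ u\sigma\in K,\ t\in\Theta_i(u)\}.\tag{3}$$
Let $s\in K$ and $s\sigma\in L$. If $s\sigma\in K$, the conclusion of (2) holds. Otherwise its premise fails by (1). Induction on length gives $L(S)=K$, and $S$ is deterministic.

($\Leftarrow$) Let $s\in K=L(S)$ and $s\sigma\in L\setminus K$. The conclusion of (2) fails, so some $i$ disables $\sigma$ on all of $\Theta_i(s)$. In particular, $i\in I^c(\sigma)$. If $u\sigma\in K$, then (2) at $u$ shows that $i$ enables $\sigma$ on all of $\Theta_i(u)$. This gives (1). ∎

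A *solution* is a deterministic policy with $A\subseteq L(S)\subseteq E$. It is *finite-state* if each $S_i$ is the output of a Moore machine. Policies are ordered by pointwise inclusion.

**Lemma 2.** *There is a least deterministic policy $S^*$ with $A\subseteq L(S^*)$. The language $K^*=L(S^*)$ is the infimal achievable superlanguage of $A$, and the range problem is in $\Pi^0_1$. For every undelayed $i$,*
$$S_i^*(t)=(\Sigma\setminus\Sigma_{c,i})\cup\{\sigma:(\exists u)\ u\sigma\in A,\ P_i(u)=t\}.\tag{4}$$

*Proof.* Regard the statements $\sigma\in S_i(t)$ as atoms. The family $S$ is a policy with $A\subseteq L(S)$ iff each $S_i(t)$ contains the right side of (4). It is deterministic iff
$$s\in L(S)\ \wedge\ \bigwedge_{i\in I}\sigma\in S_i(t_i)\ \Rightarrow\ \sigma\in S_j(t)\tag{5}$$
for all $s\sigma\in L$, $t_i\in\Theta_i(s)$, $j\in I$, and $t\in\Theta_j(s)$. Here $s\in L(S)$ is a finite conjunction of atoms.

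Hence the atoms derivable from the right side of (4) by finitely many uses of (5) form the least such policy, and they are recursively enumerable. Since $L(S)$ is monotone in $S$, Lemma 1 shows that $K^*$ is infimal. The instance is unsolvable iff $K^*\setminus E\neq\emptyset$, which is semidecidable. If $j$ is undelayed, then $t=t_j$ in (5), so (5) adds nothing to $S_j$. ∎

Without delayed supervisors, (4) is the classical solution, and the problem is in PSPACE: guess a string of $L(S^*)\setminus E$ while tracking the observers of $A$. With delays, enabling an event at one observation can force it to be enabled at a neighboring one. This admits new strings, which force further decisions. The rest of the paper determines how far this propagation can go.

## III. Undecidability Under Unit Delays

An *affine system* consists of a finite set $\Phi\subseteq\mathbb N^4$ and numbers $x_0\geq 0$ and $\mu\ge1$. Write $x\to y$ if $x=\alpha k+\beta$ and $y=\alpha'k+\beta'$ for some $(\alpha,\beta,\alpha',\beta')\in\Phi$ and $k\in\mathbb N$. An *invariant* is a set $Z\subseteq\mathbb N$ that contains $x_0$ and is closed under $\to$. It is *safe* if it contains no multiple of $\mu$.

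**Lemma 3.** *The existence of a safe invariant is $\Pi^0_1$-hard. Moreover, some affine system has a safe invariant but no recursive safe invariant.*

*Proof.* We use Minsky's prime encoding [18]. Take a possibly nondeterministic counter machine with control states $0,\dots,\mu-1$, where $0$ is the halting state. Assign distinct primes $\pi_l$ to its counters. Encode state $q$ with counter values $y_l$ as $\mu\prod_l\pi_l^{y_l}+q$. An instruction from $q$ to $q'$ on the counter with prime $\pi$ becomes

- $\mu k+q\to\mu\pi k+q'$ for an increment;
- $\mu\pi k+q\to\mu k+q'$ for a decrement;
- $\mu(\pi k+r)+q\to\mu(\pi k+r)+q'$, for $0<r<\pi$, for a zero test.

Let $x_0$ encode the initial configuration. The least invariant is the set of codes of reachable configurations. It is safe iff the machine cannot halt, which proves the first assertion.

For the second, take disjoint recursively enumerable sets $U_1,U_2$ such that no recursive set contains $U_1$ and avoids $U_2$ [19]. Let the machine guess $u$ and semidecide $u\in U_1$. On success, it enters a state $q_\circ$ with $u$ in its first counter and zero in the others. From $q_\circ$, using new states, it halts iff $u\in U_2$. This machine cannot halt from its initial configuration. For any safe invariant $Z$, the set of $u$ such that the code of $(q_\circ,u,0,\dots,0)$ lies in $Z$ contains $U_1$ and avoids $U_2$. So $Z$ is not recursive. ∎

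We now build a plant from an affine system. Let
$$\Sigma=\{\sigma,a_1,b_1,a_2,b_2\},\quad\Sigma_{o,i}=\{\sigma,a_i,b_i\},\quad\Sigma_{c,i}=\{\sigma\},\quad N_i=1\quad(i=1,2).\tag{6}$$
Let $W$ be the union of the regular languages
$$\begin{aligned}
W_0&=a_1^*\cup a_2^*, & W_1&=\{a_2^{x_0}b_2\},\\
W_2&=(a_1a_2)^*b_2b_1, & W_3&=\bigcup_{(\alpha,\beta,\alpha',\beta')\in\Phi}a_1^\beta a_2^{\beta'}(a_1^\alpha a_2^{\alpha'})^*b_1b_2,\\
W_4&=(a_1^\mu)^*b_1a_2 .
\end{aligned}$$
Put $L=\overline{\sigma W\sigma}$ and $E=L\setminus\sigma W_4\sigma$. For $K\subseteq L$, define
$$Z(K)=\{x:\sigma(a_1a_2)^xb_2b_1\sigma\in K\}.$$

**Proposition 1.** *The sets $Z(K)$, for achievable $K\ne\{\varepsilon\}$, are exactly the invariants. Those obtained with $K\subseteq E$ are exactly the safe invariants.*

*Proof.* Every achievable $K\ne\{\varepsilon\}$ contains $\sigma$. Consider a policy $S$ with $\sigma\in L(S)$, and put
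$$X_i=\{t\in\{a_i,b_i\}^*:\sigma\in S_i(\sigma t)\}.$$
For $w\in W$, we have $\sigma w\in L(S)$, because the events of $w$ are uncontrollable. Also, $\sigma w\sigma\in L(S)$ iff $P_1(w)\in X_1$ and $P_2(w)\in X_2$.

Condition (2) is trivial for uncontrollable events and at $s=\varepsilon$. At $s=\sigma$, we have $\Theta_i(s)=\{\varepsilon,\sigma\}$ and $\sigma\sigma\in L$, so it says $\varepsilon\in X_1\cap X_2$. In the remaining cases, $s=\sigma w$ with $w\in W$ ending in $a_i$ or $b_i$. For $j=3-i$, the set $\Theta_j(s)$ is a singleton, and (2) says
$$P_j(w)\in X_j\ \Rightarrow\ \big[P_i(w_{-1})\in X_i\Leftrightarrow P_i(w)\in X_i\big].\tag{7}$$

Suppose that $S$ is deterministic. Let $K=L(S)$ and $Z=\{x:a_2^xb_2\in X_2\}$. We apply (7) to the parts of $W$.

- $W_0$ gives $a_i^*\subseteq X_i$ for both $i$, by induction.
- $W_1$ gives $x_0\in Z$.
- $W_2$ gives $a_1^xb_1\in X_1$ for every $x\in Z$. It follows that $Z=Z(K)$.
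- $W_3$ gives $y\in Z$ whenever $a_1^xb_1\in X_1$ and $x\to y$.

Thus $Z(K)$ is an invariant. If it contains a multiple $x$ of $\mu$, then $\sigma a_1^xb_1a_2\sigma\in K\setminus E$.

Conversely, let $Z$ be an invariant. Let $S_i$ enable $\sigma$ exactly at $\varepsilon$ and on $\sigma X_i$, where
$$X_i=a_i^*\cup\{a_i^xb_i:x\in Z\}.$$
For nonempty $w\in W_0\cup W_1\cup W_4$, both sides of the equivalence in (7) are true. For $w\in W_2\cup W_3$, they are true whenever the premise is. So $S$ is deterministic, and $Z(L(S))=Z$. If $Z$ is safe, then $P_1(w)\notin X_1$ for all $w\in W_4$, and hence $L(S)\subseteq E$. ∎

**Example 1.** Take $x_0=1$, the single rule $k\to2k$, any $\mu$, and $A=\{\varepsilon,\sigma\}$. By Proposition 1, $Z(K^*)$ is the least invariant. Hence $\sigma(a_1a_2)^xb_2b_1\sigma\in K^*$ iff $x$ is a power of two. The infimal achievable superlanguage of a two-string language is therefore not context-free.

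**Theorem 1.** *Fix the events and delay bounds in (6).*

1. *Given $G$ and a regular prefix-closed $E$, it is $\Pi^0_1$-complete to decide whether $E$ has an achievable sublanguage other than $\{\varepsilon\}$. In particular, it is undecidable whether a given achievable sublanguage is maximal.*
2. *For some $G$ and $E$, such sublanguages exist but none is recursive. With $A=\{\varepsilon,\sigma\}$, the range problem is then solvable, but not by a computable policy. Neither $K^*$ nor any maximal achievable sublanguage of $E$ is recursive.*

*Proof.* The question in 1) is a finite disjunction of range problems with $A=\{\varepsilon,e\}$, so it is in $\Pi^0_1$. Hardness follows from Lemma 3 and Proposition 1. In those instances, $\{\varepsilon\}$ is achievable, and it is maximal iff the answer is negative.

For 2), use the second assertion of Lemma 3. If $K$ is recursive, so is $Z(K)$. If $S$ is computable, then $L(S)$ is recursive. ∎

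**Remark 1.** Encoding a rational relation by two projections is a known device [12], [14], [20]. In particular, $W_2$ and $W_3$ play the roles of the identity and rewrite branches of Yin [14]. There, XOR fusion ties the local decisions together. Here, the delay does so through (7). With $N_1=N_2=0$, every instance above is solved by enabling $\sigma$ only initially.

**Remark 2.** The determinism required in [5]–[8] is essential. Suppose one asks only that $A$ be possible and $E$ be respected under all bounded delays, in the spirit of [21]. Then (3) with $K=A$ is the least candidate. It is finite-state, and its safety can be checked.

## IV. Synthesis for Nested Architectures

In this section, the observable sets and the delayed supervisors are fixed, and the architecture is nested of depth $d$. The bounds of the delayed supervisors may be part of the input, written in binary or equal to $\infty$.

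A *tree automaton* over an event set $\Lambda$ and a label set $C$ is a triple $B=(Z,Z_0,\Delta)$ with finite $Z$, $Z_0\subseteq Z$, and $\Delta\subseteq Z\times C\times Z^\Lambda$. It accepts $\lambda:\Lambda^*\to C$ if there is a *run* $r:\Lambda^*\to Z$ with $r(\varepsilon)\in Z_0$ and
$$\big(r(w),\lambda(w),(r(wa))_{a\in\Lambda}\big)\in\Delta\quad\text{for all }w.$$
To *trim* $B$, repeatedly delete the states without a transition and the transitions that use a deleted state. The automaton accepts some labeling iff an initial state survives. In that case, fixing one transition per state yields a Moore machine with at most $|Z|$ states that outputs an accepted labeling and its run.

A policy $S$ defines the labeling $\lambda_S(w)=(S_i(P_i(w)))_{i\in I}$ of $\Sigma_o^*$. Its labels are vectors $\gamma=(\gamma_i)_{i\in I}$ with $\Sigma\setminus\Sigma_{c,i}\subseteq\gamma_i\subseteq\Sigma$.

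**Lemma 4.** *In exponential time, one can construct a tree automaton $B_1$ over $\Sigma_o$ with the following properties.*

1. *In every accepted labeling, the component of each undelayed $i$ is $S_i^*\circ P_i$.*
2. *If the undelayed components of a policy $S$ are given by (4), then $B_1$ accepts $\lambda_S$ iff $S$ is a solution.*

*Proof.* Refine $G$ by a product so that its state determines whether the current string is outside $E$. Call such states illegal. Let $Q$, $q_0$, and $\delta$ belong to the refined plant, and let $N$ be the largest finite delay bound, or $0$ if there is none.

We describe a nondeterministic monitor that walks down the tree in search of a violation. As with the verifiers of [8], it does not store channel contents. A configuration is $(q,\sigma,J,b)$, where $q\in Q$, $\sigma\in\Sigma$, $J\subseteq I\cup\{*\}$, and $b\in\{0,\dots,N,\infty\}$. The monitor starts at the root in any $(q_0,\sigma,\emptyset,\infty)$. At a node labeled $\gamma$, it has three kinds of moves.

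- (M1) If $b\ge1$, $e\in\bigcap_i\gamma_i$, and $\delta(q,e)$ is defined, go to $(\delta(q,e),\sigma,J,b-1)$. If $e\in\Sigma_o$, also descend to the $e$-child.
- (M2) Choose $i\in I$ and replace $b$ by $\min\{b,N_i\}$. Add $i$ to $J$ if $\sigma\in\gamma_i$, and add $*$ otherwise.
- (M3) Decrease $b$.

A configuration is *bad* if $q$ is illegal, or if $J=I\cup\{*\}$ and $\delta(q,\sigma)$ is defined.

On $\lambda_S$, the moves (M1) spell a string $s\in L(S)$. The counter $b$ imposes exactly one restriction: a move (M2) for $i$ is followed by at most $N_i$ events. Thus the moves (M2) for $i$ can inspect exactly the decisions $S_i(t)$ with $t\in\Theta_i(s)$. Reaching $J=I\cup\{*\}$ certifies that the premise of (2) holds and its conclusion fails. Hence no bad configuration is reachable iff $S$ is deterministic and $L(S)\subseteq E$.

As states of the tree automaton, take the sets $Y$ of non-bad configurations that are closed under (M3). Such a set is described by the largest $b$, if any, for each $(q,\sigma,J)$. It takes polynomially many bits, and there are at most
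$$(N+3)^{|Q||\Sigma|2^{n+1}}$$
states. The initial states are those containing all starting configurations. Allow $(Y,\gamma,(Y_a)_a)$ if every move from $Y$ under $\gamma$ ends in $Y$ when it stays at the node, and in $Y_a$ when it descends to the $a$-child.

Every run contains the reachable configurations at each node. Conversely, if no bad configuration is reachable, the reachable sets form a run.

Finally, take the product with the observers of $A$ for $P_{\Sigma_o}$ and for each undelayed $P_i$. Use the former to require, at node $w$, that every $\gamma_i$ contain $\{\sigma:(\exists u)\ u\sigma\in A,\ P_{\Sigma_o}(u)=w\}$. This expresses $A\subseteq L(S)$. Use the latter to enforce (4). ∎

It remains to ensure that each delayed supervisor uses only its own observation. The following is an asynchronous safety version of the elimination step in [15], [16].

**Lemma 5.** *Let $B=(Z,Z_0,\Delta)$ be a tree automaton over $\Lambda$ with labels in $C\times C'$, and let $\Lambda'\subseteq\Lambda$. There is a tree automaton $B'$ over $\Lambda'$, with state set $2^Z$, that accepts $\lambda'$ iff $B$ accepts some labeling $\lambda$ with second component $\lambda'\circ P_{\Lambda'}$. If a Moore machine with $k$ states outputs $\lambda'$ and a run, then one with $k|Z|$ states outputs such a $\lambda$ and a run.*

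*Proof.* A set $Y\subseteq Z$ is initial if it meets $Z_0$. Allow $(Y,c',(Y_a)_{a\in\Lambda'})$ if each $z\in Y$ has a *witness* $(z,(c,c'),(z_a)_{a\in\Lambda})\in\Delta$ with $z_a\in Y_a$ for $a\in\Lambda'$ and $z_a\in Y$ for $a\notin\Lambda'$.

If $r$ is a run of $B$ on $\lambda$, then $r'(t)=\{r(w):P_{\Lambda'}(w)=t\}$ is a run of $B'$ on $\lambda'$.

Conversely, let $r'$ be a run on $\lambda'$. Fix witnesses for all transitions of $B'$, and choose $r(\varepsilon)\in r'(\varepsilon)\cap Z_0$. At $w$, use the witness of $r(w)$ for the transition taken at $P_{\Lambda'}(w)$. This defines $\lambda(w)$ and all $r(wa)$, and it preserves the relation $r(w)\in r'(P_{\Lambda'}(w))$. The construction needs to remember only $r(w)$ and the state of the given Moore machine. ∎

For $2\le j\le d$, let $I_j$ be the set of delayed supervisors with $\Sigma_{o,i}\subseteq\Lambda_j$. Obtain $B_j$ from $B_{j-1}$ by Lemma 5, with $\Lambda'=\Lambda_j$, keeping the label components in $I_j$.

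**Theorem 2.** *For a nested architecture of depth $d$, the following hold, even if the bounds of the delayed supervisors are given in binary or are infinite.*

1. *The range problem is in $d$-EXPTIME. If $|\Lambda_d|=1$, it is in $(d-1)$-EXPSPACE.*
2. *Every solvable instance has a computable finite-state solution with $\exp_d(\mathrm{poly})$ states.*
3. *$K^*$ is regular, and an automaton for it is computable.*

*Proof.* If the instance is solvable, then $S^*$ is a solution and $B_1$ accepts $\lambda_{S^*}$. By Lemma 5, each $B_j$ accepts the corresponding components of $S^*$.

Conversely, a labeling accepted by $B_d$ lifts through Lemma 5 to one accepted by $B_1$. In it, the component of a delayed supervisor with observable set $\Lambda_j$ depends only on $P_{\Lambda_j}(w)$. The undelayed components are given by Lemma 4. So the labeling is $\lambda_S$ for a policy $S$, and $S$ is a solution.

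Thus the instance is solvable iff $B_d$ accepts some labeling. Each $B_j$ has size $\exp_j(\mathrm{poly})$ and is constructed within such a time bound. Trimming $B_d$ and lifting the resulting Moore machine proves the time bound and 2).

If $|\Lambda_d|=1$, then $B_d$ accepts some labeling iff a cycle is reachable from an initial state. Its states can be stored, and its transitions tested, in space $\exp_{d-1}(\mathrm{poly})$. Guessing the path and applying Savitch's theorem gives the space bound.

For 3), put $E=L$, so that $S^*$ is a solution. We compute Moore machines for the delayed components of $S^*$ in the order $j=d,\dots,1$. Suppose this has been done for the observable sets smaller than $\Lambda_j$. By a product, restrict $B_j$ to labelings having these components, and trim it. Every accepted labeling lifts to a solution and therefore lies above $S^*$. The labeling given by $S^*$ is itself accepted.

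Hence, for delayed $i$ with $\Sigma_{o,i}=\Lambda_j$, we have $\sigma\notin S_i^*(t)$ iff some accepted labeling omits $\sigma$ from component $i$ at $t$. This holds iff a path along $t$ in the trimmed automaton leads from an initial state to a transition with such a label. That is an effectively regular condition on $t$. So $S^*$ is finite-state, and $K^*=L(S^*)$ is obtained by a product with $G$. ∎

## V. Computational Complexity

In this section, the architecture is fixed, including its finite delay bounds. We first show that delayed supervisors can be made to obey a system of inference rules. We then use such rules to simulate machines.

### A. Rule programs

A *program* has finitely many predicates. Each predicate $p$ has an owner $i(p)\in I$. If the owner is delayed, $p$ also has a designated event $a_p\in\Sigma_{o,i(p)}$. An *interpretation* assigns a set $X_p\subseteq\Sigma_{o,i(p)}^*$ to each $p$.

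A *route* is a string of observable events and *tests*. The tests are $p?$ and, for delayed owners, $p^+?$. Projections erase tests. A route is *valid* if

- $P_{i(p)}(\rho)\in X_p$ for each of its prefixes $\rho\,p?$, and
- $P_{i(p)}(\rho)a_p\in X_p$ for each of its prefixes $\rho\,p^+?$.

The program consists of finitely many statements of three kinds. The sets $F$ and $R$ are given by nondeterministic finite automata.

- A *fact* $F\subseteq p$ requires $F\subseteq X_p$.
- A *rule* $R\Rightarrow p$, allowed only for a delayed owner, requires $P_{i(p)}(\rho)\in X_p$ for every valid $\rho\in R$.
- A *constraint* $R\Rightarrow\bot$ requires that no route of $R$ be valid.

A *model* is an interpretation satisfying all statements. Validity is monotone, so the facts and rules have a *least interpretation*. A model exists iff the least interpretation satisfies the constraints.

**Proposition 2.** *A program can be transformed in polynomial time into an instance of the range problem that is solvable iff the program has a model. The instance has events $p^{(k)}$, with $k$ taken modulo 3, such that every solution $S$ yields the model*
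$$X_p=\{t:p^{(|t|)}\in S_{i(p)}(t)\}.\tag{8}$$

*Proof.* Make the automata of the program deterministic by preceding each transition with its own fresh idle symbol. Idle symbols affect neither projections nor validity. They become unobservable and uncontrollable events, as do two further symbols $\tau$ and $\#$. Each $p^{(k)}$ is unobservable and is controlled by $i(p)$ alone. No other event is controllable.

Let $N=\max_iN_i$. Encode a route $\rho$ as $\langle\rho\rangle$ by replacing each observable event $e$ by $e\tau^N$, each $p?$ by $p^{(k)}$, and each $p^+?$ by $p^{(k+1)}$. Here $k$ is the number of preceding events observable to $i(p)$.

The plant has the following branches, each entered from the initial state by its own idle event. We omit that event from the notation. In (B2) and (B4), $t=P_{i(p)}(\rho)$.

- (B1) $\langle t\rangle\,p^{(|t|-1)}$, for each $p$ with a delayed owner and all $t\in\Sigma_{o,i(p)}^*$.
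- (B2) $\langle\rho\rangle\,p^{(|t|)}$, for each fact $F\subseteq p$ and all $\rho\in F$.
- (B3) $\langle t\rangle\,\#\,a_p\,p^{(|t|+1)}$, for each $p$ with a delayed owner and all $t\in\Sigma_{o,i(p)}^*$.
- (B4) $\langle\rho\rangle\,\#\,a_p\,p^{(|t|)}$, for each rule $R\Rightarrow p$ and all $\rho\in R$.
- (B5) $\langle\rho\rangle\,\#$, for each constraint $R\Rightarrow\bot$ and all $\rho\in R$.

Let $L$ be the prefix closure of $\varepsilon$ and all these strings. Define $A$ likewise from (B1) and (B2). Let $E$ be $L$ without the complete strings (B5). These languages have deterministic automata of polynomial size, since only $n$ counters modulo 3 and paths of bounded length are added.

For the event $p^{(k)}$, condition (2) says that the owner's decision is constant on $\Theta_{i(p)}(s)$. Because of the padding $\tau^N$, this set is a singleton before every controllable event, except the last events of (B3) and (B4). There it equals $\{t,ta_p\}$.

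Let $S$ be a solution, and define $X$ by (8). The facts hold by (B2). In (B3), all events before the last are uncontrollable. So (2) applies there and gives
$$p^{(|t|+1)}\in S_{i(p)}(t)\iff p^{(|t|+1)}\in S_{i(p)}(ta_p)\iff ta_p\in X_p.\tag{9}$$
By (8) and (9), a route $\rho$ of a rule or constraint is valid iff $\langle\rho\rangle\in L(S)$. The constraints therefore hold, since $\#$ is uncontrollable. Now let $\rho$ be a valid route of a rule $R\Rightarrow p$. By (B1), $p^{(|t|)}$ is enabled at $ta_p$. By (2) in (B4), it is enabled at $t$. So $t\in X_p$, and $X$ is a model.

Conversely, let $X$ be a model. At observation $t$, let the owner enable $p^{(|t|)}$ iff $t\in X_p$. If it is delayed, let it also enable $p^{(|t|-1)}$ always, and $p^{(|t|+1)}$ iff $ta_p\in X_p$. Then $A\subseteq L(S)$, and (8) and (9) hold. Again, $\langle\rho\rangle\in L(S)$ iff $\rho$ is valid, so $L(S)\subseteq E$. Condition (2) holds in (B3) by (9). In (B4), it applies only to valid $\rho$. Then $t\in X_p$, and the last event is enabled at both $t$ and $ta_p$. So $S$ is a solution. ∎

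**Proposition 3.** *Over every architecture that is not nested, the range problem is $\Pi^0_1$-hard.*

*Proof.* Choose delayed $i,j$ and events $a\in\Sigma_{o,i}\setminus\Sigma_{o,j}$ and $b\in\Sigma_{o,j}\setminus\Sigma_{o,i}$. Let $i$ own $p$ and $j$ own $p'$. Given an affine system, take the fact $\{a^{x_0}\}\subseteq p$ and the statements
$$a^\beta b^{\beta'}(a^\alpha b^{\alpha'})^*\,p?\Rightarrow p',\qquad(ab)^*\,p'?\Rightarrow p,\qquad(a^\mu)^*\,p?\Rightarrow\bot,$$
with one rule of the first form for each member of $\Phi$. In any model, $\{x:a^x\in X_p\}$ is a safe invariant. A safe invariant $Z$ gives the model $X_p=\{a^x:x\in Z\}$, $X_{p'}=\{b^x:x\in Z\}$. Apply Lemma 3 and Proposition 2. ∎

### B. Lower bounds for nested architectures

Let the architecture be nested of depth $d$. We adapt Stockmeyer's yardstick method [22]. Each supervisor measures a long distance for the next one, using an event that the next one cannot see.

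Choose $c_j\in\Lambda_j\setminus\Lambda_{j+1}$ for $j<d$, and $c_d\in\Lambda_d$. Call $j$ a *level* if $\min\{2,d\}\le j\le d$. For each level $j$, choose a delayed supervisor $i_j$ with observable set $\Lambda_j$. If $d\ge2$, let $i_1$ be any supervisor, delayed or not, that observes $c_1$.

For a parameter $\nu\ge2$, put $M_0=\nu$. If $d\ge2$, let $M_1$ be the product of the first $\nu$ primes. For each level $j$, put
$$M_j=M_{j-1}\,(2^{M_{j-1}}+1).$$
Then $M_j\ge\exp_j(\nu)$ for $0\le j\le d$.

A *counting rule of level $j$* concludes a predicate of $i_j$. Its routes consist of events of $\Lambda_j$, tests of predicates of $i_j$, and a tick symbol $\bullet$, which projections erase. It applies only to routes with exactly $M_{j-1}$ ticks.

Counting rules can evaluate recurrences. Let $M=M_{j-1}$ and $\emptyset\ne C\subseteq\Lambda_j$. Let $V$ be a finite set, $v_0\in V$, and $f:V\times(V\cup\{\diamond\})\times C\to V$. Define $\mathrm{val}:C^*\to V$ by
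$$\mathrm{val}(\varepsilon)=v_0,\qquad\mathrm{val}(wc)=f(\mathrm{val}(w),u,c),\tag{10}$$
where $u=\mathrm{val}((wc)_{-M})$ if $|wc|\ge M$, and $u=\diamond$ otherwise.

**Claim 1.** *There is a program with counting rules of level $j$, of size polynomial in $|V|$, with predicates $[v]$, $v\in V$, whose least interpretation is*
$$X_{[v]}=\{t\in\Lambda_j^*:\mathrm{val}(P_C(t))=v\}.$$

Claim 1 is proved in Appendix A. We need the following instance of (10).

**Example 2 (binary counter).** Let $C=\{c_j\}$, $V=\{0,1\}^3\cup\{\mathrm{stop},\mathrm{past}\}$, and $v_0=(0,0,1)$. A triple consists of a bit, a carry, and a flag marking the start of a block. Define $f(v,u,c_j)$ by the first case that applies.

- If $v$ or $u$ is stop or past, the value is past.
- If $u=\diamond$, the value is $(0,0,0)$.
- Otherwise, write $v=(\cdot,\kappa,\cdot)$ and $u=(b,\cdot,\varphi)$. If $\kappa=\varphi=1$, the value is stop. If not, it is $(b\oplus\kappa',\,b\wedge\kappa',\,\varphi)$, where $\kappa'=\kappa\vee\varphi$.

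By induction, for $0\le r\le2^M$, positions $rM,\dots,rM+M-1$ hold the digits of $r\bmod2^M$, least significant first. The last carry of a block is 1 for the first time when $r=2^M$. Hence $\mathrm{val}(c_j^k)=\mathrm{stop}$ iff $k=M(2^M+1)=M_j$.

**Claim 2.** *Counting rules of any level can be replaced by ordinary rules and facts, using additional predicates. This takes time polynomial in the program size and $\nu$, and it preserves the least interpretation of the original predicates.*

Claim 2 is proved in Appendix B.

**Proposition 4.** *Over a nested architecture of depth $d$, the range problem is $d$-EXPTIME-hard if $|\Lambda_d|\ge2$, and $(d-1)$-EXPSPACE-hard if $|\Lambda_d|=1$. Moreover, there are solvable instances of size polynomial in $\nu$ for which every finite-state solution has a supervisor with more than $\exp_d(\nu)/3$ states.*

*Proof.* Alternating space $\exp_{d-1}(\mathrm{poly})$ equals $d$-EXPTIME [23]. Take a one-tape Turing machine with this space bound. Let it be alternating with binary branching if $|\Lambda_d|\ge2$, and deterministic otherwise. Given an input, choose $\nu$ polynomial in its length so that $M=M_{d-1}$ exceeds the space used, including the input, by at least two.

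Use the standard simulation by a machine with a queue of fixed length $M$. The queue initially holds $M-1$ blanks followed by a marker. Each step removes the oldest symbol. It then appends a symbol and changes state, as a function of the state, the removed symbol, and a choice $c\in\Lambda_d$.

The first rotation of the queue writes the initial configuration, with the input held in the finite control. Each later rotation performs one Turing step. Two cells are buffered in the control, so that the head mark can move either way. The choice matters only when a Turing transition is selected, and the state at that moment has the type of the Turing state. Rejection is an endless loop. The control has polynomial size and does not depend on $M$.

Let $\mathrm{val}(w)$ be the state reached and the symbol last appended after the choices $w$. Thus $v_0$ consists of the initial state and the marker. Step $k$ removes a blank if $k<M$, and otherwise the symbol appended at step $k-M$. So $\mathrm{val}$ has the form (10) with $C=\Lambda_d$, and Claim 1 supplies the predicates $[v]$.

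For each $c\in\Lambda_d$, add a predicate $\mathrm{acc}_c$ of $i_d$ with designated event $c$. Add the following rules, where the product denotes concatenation:
$$\begin{aligned}
\Lambda_d^*\,[v]?&\Rightarrow\mathrm{acc}_c&&\text{if the state in $v$ is accepting},\\
\Lambda_d^*\,[v]?\ \mathrm{acc}_e^+?&\Rightarrow\mathrm{acc}_c&&\text{if it is existential and }e\in\Lambda_d,\\
\Lambda_d^*\,[v]?\ \textstyle\prod_{e\in\Lambda_d}\mathrm{acc}_e^+?&\Rightarrow\mathrm{acc}_c&&\text{if it is universal}.
\end{aligned}$$
These rules are the inductive definition of acceptance. In the least interpretation, $t\in X_{\mathrm{acc}_c}$ iff the machine accepts from the configuration reached by $t$. Add the constraint $\mathrm{acc}_{c_d}?\Rightarrow\bot$, which tests $t=\varepsilon$. The program has a model iff the input is not accepted. Both complexity classes are closed under complement, so Claim 2 and Proposition 2 give the hardness.

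For the last assertion, apply Claim 1 to Example 2 at level $d$. Add the constraints $\Lambda_d^*\,[\mathrm{stop}]?\,[v]?\Rightarrow\bot$ for all $v\ne\mathrm{stop}$, and apply Claim 2. The least interpretation is a model. Every model contains it and therefore satisfies
$$X_{[\mathrm{stop}]}\cap c_d^*=\{c_d^{M_d}\}.$$
If $S_{i_d}$ has $k$ states, then by (8) an automaton with $3k$ states accepts this one-string language. Hence $3k>M_d\ge\exp_d(\nu)$. ∎

### C. The classification

**Theorem 3.** *Fix an architecture, with the unobservable and controllable events being part of the input. The range problem for regular prefix-closed languages is decidable iff the architecture is nested. Its complexity is as follows.*

| Delayed supervisors | Range problem |
|---|---|
| None | in PSPACE |
| Nested, depth $d$, one event in $\Lambda_d$ | $(d-1)$-EXPSPACE-complete |
| Nested, depth $d$, at least two events in $\Lambda_d$ | $d$-EXPTIME-complete |
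| Not nested | $\Pi^0_1$-complete |

*In the two middle cases, supervisors with $d$-fold exponentially many states suffice and are necessary in the worst case.*

*Proof.* The upper bounds are Lemma 2, the observation following it, and Theorem 2. The lower bounds are Propositions 3 and 4. ∎

**Remark 3.** The class depends on which delay bounds are positive, but not on their values. The lower bounds also hold with the nonblocking requirement of [6], since all plant states may be marked. The upper bounds are proved only for prefix-closed languages.

## VI. Application to the Choice of Delay Bounds

Consider the sensors of the traffic network in [8, Section V]:
$$\Sigma_{o,1}=\{\alpha_1,\alpha_2,\beta_1,\beta_2\},\qquad\Sigma_{o,2}=\{\beta_1,\beta_2,\beta_3,\gamma_1,\gamma_2\}.$$
Over arbitrary plants with these sensors, Theorem 3 places the range problem in PSPACE for $(N_1,N_2)=(0,0)$. It is 2-EXPTIME-complete for $(1,0)$, and undecidable for the bounds $(1,1)$ used there. If both delayed supervisors receive all seven events, it is EXPTIME-complete.

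A designer may also ask which delays a given task can tolerate. We use the following result of Valk and Jantzen [24]. Let $U\subseteq\mathbb N^k$ be upward closed. Its finitely many minimal elements are computable if one can decide, for every $v\in(\mathbb N\cup\{\infty\})^k$, whether some $u\in U$ satisfies $u\le v$.

**Theorem 4.** *Let $D\subseteq I$ be a set of supervisors whose observable sets are totally ordered by inclusion, and let $N_i=0$ outside $D$. Given an instance, one can compute a finite set $U_0\subseteq\mathbb N^D$ such that the instance is solvable with bounds $u\in\mathbb N^D$ iff $u$ dominates no member of $U_0$.*

*Proof.* Let $U$ be the set of finite vectors for which the instance is unsolvable. Raising a bound only adds implications (5), so $U$ is upward closed.

Let $v\in(\mathbb N\cup\{\infty\})^D$. If the instance is unsolvable for $v$, then a string of $K^*\setminus E$ is derived by finitely many implications (5). They remain available when each infinite bound is replaced by the length of the longest string they involve. Hence the instance is unsolvable for $v$ iff some $u\in U$ satisfies $u\le v$. This is decidable by Theorem 2, or by (4) if no supervisor is delayed. Let $U_0$ be the set of minimal elements of $U$. ∎

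## VII. Conclusion

Delay coobservability is easy to verify for a fixed number of supervisors, but a specification that lacks it cannot in general be repaired by an algorithm. For regular prefix-closed languages, the range problem is decidable exactly over the architectures whose delayed supervisors have nested observations. In that case, each level of the hierarchy costs one exponential in complexity and in supervisor size, whatever the values of the positive delay bounds. The corresponding classification with a nonblocking requirement is not settled here.

## Appendix

### A. Proof of Claim 1

Let $\Omega=(\Lambda_j\setminus C)^*$. Take the fact $\Omega\subseteq[v_0]$. For all $u,v\in V$ and $c\in C$, take the counting rules
$$\Lambda_j^*\ [u]?\ \Omega\,(C\bullet\Omega)^*\ [v]?\ c\bullet\Omega\ \Rightarrow\ [f(v,u,c)],\tag{11}$$
$$\bullet\bullet^*\ \Omega\,(C\bullet\Omega)^*\ [v]?\ c\bullet\Omega\ \Rightarrow\ [f(v,\diamond,c)].\tag{12}$$

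Consider a route with exactly $M$ ticks whose projection onto $C^*$ is $wc$. In both rules, $[v]$ is tested when that projection is $w$. In (11), exactly $M$ events of $C$ follow the test of $[u]$. So $|wc|\ge M$, and $[u]$ is tested when the projection is $(wc)_{-M}$. In (12), every event of $C$ has a tick and there is at least one extra tick, so $|wc|<M$. By (10), the stated interpretation satisfies the fact and all rules.

Conversely, we show by induction on $|P_C(t)|$ that each $t\in\Lambda_j^*$ is derived for the predicate $[\mathrm{val}(P_C(t))]$. The fact covers $P_C(t)=\varepsilon$. Let $P_C(t)=wc$. If $|wc|\ge M$, insert a tick after each of the last $M$ events of $C$ in $t$, and insert the two tests prescribed by (10). This is a route of (11). If $|wc|<M$, insert a tick after every event of $C$, put $M-|wc|$ ticks in front, and insert the test of $[\mathrm{val}(w)]$. This is a route of (12). In both cases, the route is valid by the induction hypothesis and projects to $t$. ∎

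### B. Proof of Claim 2

We use induction on the level $j$.

*Case $j=1$.* Here $d=1$ and $M_0=\nu$. The automaton of the rule counts the ticks and erases them.

*Case $j=2$.* For each of the first $\nu$ primes $\pi$, give $i_1$ two predicates $z_\pi$ and $\bar z_\pi$. Define them by facts as the sets of observations $t$ for which $|t|_{c_1}$ is, respectively is not, divisible by $\pi$. These primes are polynomially bounded in $\nu$, so the facts have polynomial size. No rule concludes these predicates, so $i_1$ need not be delayed.

Discard the routes without ticks. Replace the first tick by $c_1$. Replace each later tick by $\bar z_\pi?\,c_1$, with $\pi$ chosen nondeterministically each time. Append all the tests $z_\pi?$. For a route with $k\ge1$ ticks, the new tests can all succeed iff none of $1,\dots,k-1$ is divisible by $M_1$ and $k$ is. This means $k=M_1$.

*Case $j\ge3$.* Apply Claim 1 to Example 2 at level $j-1$, and remove its counting rules by the induction hypothesis. This gives a predicate $[\mathrm{stop}]$ of $i_{j-1}$ whose least interpretation is $\{t:|t|_{c_{j-1}}=M_{j-1}\}$. Replace each tick by $c_{j-1}$ and append $[\mathrm{stop}]?$. The new test succeeds iff there were $M_{j-1}$ ticks.

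In the last two cases, $c_{j-1}\notin\Lambda_j$. So the original route contains no $c_{j-1}$, and the inserted events change no observation of $i_j$. The additional predicates are fresh and do not depend on the original ones, so they have the stated values in the least interpretation. The new rules therefore derive exactly what the counting rules derive. There are at most $d$ stages, each of polynomial cost. ∎

## References

[1] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Inf. Sci.*, vol. 44, 1988.

[2] K. Rudie and W. M. Wonham, "Think globally, act locally: Decentralized supervisory control," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[3] T. Masopust, "Complexity of infimal observable superlanguages," arXiv:1703.05016, 2017.

[4] F. Lin, "Control of networked discrete event systems: Dealing with communication delays and losses," *SIAM J. Control Optim.*, vol. 52, 2014.

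[5] S. Shu and F. Lin, "Deterministic networked control of discrete event systems with nondeterministic communication delays," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] P. Xu, S. Shu, and F. Lin, "Nonblocking and deterministic decentralized control for networked discrete event systems under communication delays," *Discrete Event Dyn. Syst.*, vol. 31, 2021.

[7] P. Xu, S. Shu, and F. Lin, "Verification of delay co-observability for discrete event systems," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[8] Y. Hou, Q. Li, Y. Ji, G. Wang, and C.-Y. Weng, "A new approach for verification of delay coobservability of discrete-event systems," arXiv:2110.00265, 2021.

[9] Y. Zhu, L. Lin, R. Tai, and R. Su, "Overview of networked supervisory control with imperfect communication channels," arXiv:2010.11491, 2020.

[10] S.-J. Park and K.-H. Cho, "Decentralized supervisory control of discrete event systems with communication delays based on conjunctive and permissive decision structures," *Automatica*, vol. 43, 2007.

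[11] J. G. Thistle, "Undecidability in decentralized supervision," *Syst. Control Lett.*, vol. 54, 2005.

[12] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Inf. Process. Lett.*, vol. 90, 2004.

[13] S. Tripakis, "Decentralized control of discrete-event systems with bounded or unbounded delay communication," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[14] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

[15] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

[16] O. Kupferman and M. Y. Vardi, "Synthesizing distributed systems," in *Proc. LICS*, 2001.

[17] B. Finkbeiner and S. Schewe, "Uniform distributed synthesis," in *Proc. LICS*, 2005.

[18] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

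[19] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[20] S. Miao, J. Komenda, T. Masopust, and Y. Ji, "Supervisory control under partial observation: Where observation consistency becomes decidable," arXiv:2609.27899, 2026.

[21] S. Shu and F. Lin, "Supervisor synthesis for networked discrete event systems with communication delays," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[22] L. J. Stockmeyer, "The complexity of decision problems in automata theory and logic," Ph.D. dissertation, MIT, 1974.

[23] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[24] R. Valk and M. Jantzen, "The residue of vector sets with applications to decidability problems in Petri nets," *Acta Inform.*, vol. 21, 1985.
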